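# A Short Proof of Asymptotic Normality for Subsampling Estimators with Heavily Censored Reliability Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal subsampling for massive lifetime data rests on a central limit theorem for the subsample estimator around the full-data estimator. Ruan et al. (2024) state this theorem for two designs, one that samples from all units and one that keeps every failure. We prove both versions by one short argument. For the second design, a single limit for the Hessian gives consistency, the rate and the linear expansion together. No convergence of likelihood values, consistency theorem or concavity assumption on the individual log-likelihoods is needed, and the failures need not be a negligible part of the subsample. The printed statements omit two hypotheses: nondegeneracy of the covariance and, for the first design, consistency. Counterexamples show that the statements are false without them.

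**Keywords:** Subsampling Design; Massive Data; Asymptotic Normality; Reliability Analysis.

## 1. Introduction

Field reliability databases are often very large, and most of their units are still working when the data are analysed. Fitting a lifetime model to a weighted subsample saves computation. The sampling probabilities are chosen to minimize an asymptotic variance, so the method depends on a normal approximation.

Such approximations are known for logistic regression (Wang, Zhu and Ma, 2018), generalized linear models (Ai et al., 2021), concave criteria (Wang, Zou and Wang, 2022) and Cox regression with rare events (Keret and Gorfine, 2023). Ruan et al. (2024) treat parametric lifetime models, whose log-likelihoods need not be concave. Their main results, Theorems 1 and 2, concern General Subsampling and Censoring Subsampling. Each is proved separately, through convergence of the likelihood, a consistency theorem, a Hessian estimate at the random full-data estimator and the Lindeberg–Feller theorem. The process is then repeated for the two algorithms that use a pilot estimate.

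This article makes three contributions. (i) It obtains both theorems, and the results for both algorithms, from one variance bound and one identity for the score. (ii) For Censoring Subsampling it removes the separate consistency proof and the Hessian estimate at a random point, and it allows any share of failures in the subsample. (iii) It shows that the theorems cannot be proved exactly as printed. Theorem 1 needs consistency, which is also necessary for its conclusion. Theorem 2 needs a condition on the covariance before one can standardize, although its unstandardized form does not.

Section 2 defines the estimators, and Section 3 states the theorems. Section 4 treats the optimal strategies. Section 5 gives the counterexamples, and Section 6 compares the argument with earlier ones. The proofs are in the appendix; those of the two theorems occupy Sections A.2.1–A.2.3.

## 2. The Subsampling Methods for Censored Data

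### 2.1 Notations and Problem Formulation

The data $\mathcal D_n$ consist of i.i.d. triples $x_i=(t_i,C_i,t_{il})$, giving the observed time, the censoring indicator and the left-truncation time. There are $n_0$ failures, for which $C_i=0$. For a lifetime density $f$ with distribution function $F$ and parameter $\theta\in\Theta\subset\mathbb R^d$, put
$$
l_i(\theta)=l(x_i,\theta)=(1-C_i)\log f(t_i;\theta)+C_i\log\{1-F(t_i;\theta)\}-\log\{1-F(t_{il};\theta)\}.
$$
Dots denote derivatives in $\theta$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Write $P_ng=n^{-1}\sum_i g(x_i)$. The full-data estimator $\hat\theta$ maximizes $P_nl(\theta)$.

### 2.2 Subsampling Based Estimators

A design consists of a set $J\subset\{1,\dots,n\}$, positive probabilities $(p_i)_{i\in J}$ summing to one, and a number $m$ of draws. All three may depend on the data. Keep the units outside $J$, draw $I_1,\dots,I_m$ independently from $p$, and set
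$$
P^*g=\frac1n\sum_{i\notin J}g(x_i)+\frac1m\sum_{j=1}^m\frac{g(x_{I_j})}{np_{I_j}}.\tag{1}
$$
The subsample estimator $\tilde\theta$ maximizes $L(\theta)=P^*l(\theta)$, and its error is $h=\tilde\theta-\hat\theta$. For total subsample size $r$, the two designs of Ruan et al. are:

- **General Subsampling:** $J=\{1,\dots,n\}$ and $m=r$.
- **Censoring Subsampling:** $J=\{i:C_i=1\}$ and $m=r-n_0$.

Let $E^*$ denote expectation given $\mathcal D_n$, and also given the pilot subsample if the design uses one. Independence of the draws gives
$$
E^*P^*g=P_ng,\qquad E^*\|P^*g-P_ng\|^2\le\frac1{mn^2}\sum_{i\in J}\frac{\|g(x_i)\|^2}{p_i}.\tag{2}
$$
Finally, define
$$
Y_j=\frac{\dot l_{I_j}(\hat\theta)}{np_{I_j}},\qquad \Lambda=\operatorname{Var}^*(Y_1),\qquad M=P_n\ddot l(\hat\theta),\qquad V=M^{-1}\Lambda M^{-1}.\tag{3}
$$
When $\hat\theta$ is interior, $V$ is the matrix $V_g$ of Ruan et al. for the first design and their $V_c$ for the second.

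## 3. Theoretical Supports

The symbols $O_p$ and $o_p$ refer to the joint law of the data and the draws. We neglect events whose probability tends to zero. The conclusion stated by Ruan et al. is
$$
\sqrt r\,V^{-1/2}(\tilde\theta-\hat\theta)\xrightarrow{d}N(0,I)\quad\text{conditionally on }\mathcal D_n\text{, in probability.}\tag{4}
$$
We derive it from an unstandardized form, which is meaningful even for singular $V$:
$$
\sup_{\|u\|\le T}\Big|E^*e^{\mathrm i\sqrt m\,u^\top h}-e^{-u^\top Vu/2}\Big|=o_p(1)\quad\text{for every }T>0.\tag{5}
$$

The Taylor expansions of Ruan et al. rely on the usual regularity conventions, which we make explicit.

- The estimators are measurable, and $l(x,\cdot)$ is twice continuously differentiable near $\Theta$.
- The full-data estimator stays away from the boundary: $1/\operatorname{dist}(\hat\theta,\mathbb R^d\setminus\Theta)=O_p(1)$.
- The segment $[\hat\theta,\tilde\theta]$ lies in $\Theta$. This is automatic for convex $\Theta$. In general it is necessary for (4), which forces $h=o_p(1)$.

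The assumptions below are theirs, with their numbering. Section A.1 explains how we read them.

**Assumption 1.** $\hat\theta$ is unique, $M$ is negative definite with $M^{-1}=O_p(1)$, and $n^{-2}\sum_i\|\ddot l_i(\hat\theta)\|^2/p_i=O_p(1)$.

**Assumption 2.** $E^*\|Y_1\|^2=O_p(1)$.

**Assumption 3.** The third derivatives of $L$ are $O_p(1)$, uniformly on $[\hat\theta,\tilde\theta]$.

**Assumption 4.** $E^*\|Y_1\|^{2+\delta}=O_p(1)$ for some $\delta>0$.

### 3.1 Theoretical Properties of General Subsampling

**Theorem 1.** *Consider General Subsampling under Assumptions 1–4, with $n,r\to\infty$.*

*(a) If $h=o_p(1)$, then (5) holds. If also $V^{-1}=O_p(1)$, then (4) holds. Conversely, (4) implies $h=o_p(1)$.*

*(b) If $L$ is concave on $[\hat\theta,\tilde\theta]$, then $h=o_p(1)$.*

**Remark 1.** For this design, $V^{-1}=O_p(1)$ holds for every choice of $p$, provided that $\hat\theta$ is consistent and the Fisher information is nonsingular (Section A.1). The condition $h=o_p(1)$ does not follow from Assumptions 1–4 (Example 1). Part (b) and Theorem 2 each give sufficient conditions for it.

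### 3.2 Theoretical Properties of Censoring Subsampling

**Assumption 5.** $\hat\theta$ is unique, $\Theta$ is compact, and $El^2(x,\theta)<\infty$ on $\Theta$.

**Assumption 6.** For $\theta\in\Theta$, $E\|\ddot l(x,\theta)\|^2<\infty$ and $H(\theta)=E\ddot l(x,\theta)$ is negative definite. Each entry of $\ddot l(x,\cdot)$ is Lipschitz on $\Theta$ with constant $\psi(x)$, where $E\psi^2<\infty$.

**Assumption 7.** $E\{\dot l(x,\theta)\dot l(x,\theta)^\top\}$ is positive definite, and $P_n\|\dot l(\theta)\|^4=O_p(1)$ for $\theta$ in a ball around $\hat\theta$.

**Assumption 8.** $K=\max_{i\in J}(np_i)^{-1}=O_p(1)$.

**Theorem 2.** *Consider any design of Section 2.2 under Assumptions 5–8. Let $n\to\infty$, and let $m\to\infty$ in probability. Then $h=O_p(m^{-1/2})$ and (5) holds. If $V^{-1}=O_p(1)$, then, conditionally in probability,*
$$
\sqrt m\,V^{-1/2}(\tilde\theta-\hat\theta)\xrightarrow{d}N(0,I),
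$$
*and in particular (4) holds for Censoring Subsampling when $n_0/r\to0$.*

**Remark 2.** Scaling by $m=r-n_0$ has practical value. For a fixed data distribution with positive failure probability, $n_0/r\to0$ forces $r/n\to\infty$, so the subsample would be larger than the data. Theorem 2 needs only $r-n_0\to\infty$.

## 4. Optimal Subsampling Strategies

Since $\|E^*Y_1\|$ and $E^*\|Y_1\|$ do not depend on $p$, the trace of $\Lambda$ is smallest when $\|Y_1\|$ is constant. This is the known L-optimal rule $p_i\propto\|\dot l_i(\hat\theta)\|$. For fixed $\xi\in(0,1)$, let
$$
q_i(\theta)=(1-\xi)\frac{\|\dot l_i(\theta)\|}{\sum_{j\in J}\|\dot l_j(\theta)\|}+\frac{\xi}{|J|},\qquad i\in J,
$$
with $q(\theta)$ uniform if the denominator vanishes.

The algorithms RDS and RDCS of Ruan et al. compute a pilot estimate $\bar\theta$ from $r_0$ uniform draws. They then run General or Censoring Subsampling, respectively, with $p=q(\bar\theta)$. Let $V_q$ be the matrix $V$ for the ideal probabilities $q=q(\hat\theta)$. The next result covers their Propositions 1 and 2, with the conventions of Section 3 applied to the pilot as well.

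**Proposition 1.** *Suppose that Assumptions 5–7 hold, that $n,r_0,m\to\infty$, and that $V_q^{-1}=O_p(1)$. For both algorithms, $\sqrt m\,V_q^{-1/2}h\xrightarrow{d}N(0,I)$ given the data and the pilot, in probability. If $m/r\to1$, then $r$ may replace $m$.*

## 5. Counterexamples

Both examples have i.i.d. untruncated data from a correctly specified, identifiable model, with compact convex $\Theta$ and an interior true value.

**Example 1: Assumptions 1–4 and $V^{-1}=O_p(1)$ do not imply (4).** Let $\Theta=[-1,4]$, with true value $0$. Choose a smooth function $c$ that equals $1/4$ for $\theta\le1$, equals $3/4$ for $\theta\ge2$, and increases strictly in between. Set
$$
f(t;\theta)=\begin{cases}c(\theta)(2+\sin\theta)/4,&0\le t<1,\\ c(\theta)(2-\sin\theta)/4,&1\le t<2,\\ \{1-c(\theta)\}e^{2-t},&t\ge2,\end{cases}
$$
and censor at time $2$. The pair $(c(\theta),\sin\theta)$ determines $\theta$, and each $l_i$ is one of three smooth functions. Hence $P_nl$ converges uniformly to a function whose only maximizer is $0$. It follows that $\hat\theta\to0$ and $M\to-1/16$, and $\hat\theta$ is unique by local strict concavity.

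Take $r=\lfloor\sqrt n\rfloor$. Spread probability $n^{-2}$ equally over the censored units, and spread the rest equally over the failures. The censored units have zero score and zero Hessian at $\hat\theta$, and with probability tending to one none of them is drawn. The failures have $np_i\to4$. Thus Assumptions 1–4 hold, $\Lambda\to1/64$ and $V\to4$. However, uniformly in $\theta$ and in probability,
$$
4L(\theta)\to\log c(\theta)+\tfrac12\log(4-\sin^2\theta)-\log4.
$$
The only maximizer of this limit is $\theta=\pi$. So $h\to\pi$, and (4) fails.

**Example 2: Assumptions 5–8, $n_0/r\to0$ and invertibility of $V$ do not imply (4).** Let the hazard be $\theta_1$ on $[0,1)$ and $\theta_2$ on $[1,\infty)$. Take $\Theta=[1/2,2]^2$, true value $(1,1)$, and censoring times uniform on $[1,2]$. Then
$$
l=\sum_{k=1}^2(D_k\log\theta_k-\theta_ke_k),\qquad e_1=\min(t,1),\quad e_2=t-e_1,
$$
where $D_k$ indicates an observed failure in the $k$th interval. Use Censoring Subsampling with $r=n^2$ and $p_i\propto t_i^{1+\varepsilon}$, where $\varepsilon=r^{-2}$.

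Here $l$ and its derivatives are bounded, $H(\theta)$ is diagonal with negative entries, the censored scores $-(1,t-1)^\top$ span $\mathbb R^2$, and $K\le4$. So Assumptions 5–8 hold. A nonzero affine function cannot agree with a multiple of $t^{1+\varepsilon}$ at three distinct points. Therefore no nonzero linear function of $Y_1$ is constant, and $V$ is invertible.

Put $a_k=P_nD_k/\hat\theta_k^2$. These have positive limits, and $M=-\operatorname{diag}(a)$. The ratio $t_i/(np_i)$ varies by only $O(\varepsilon)$ over $J$, so
$$
a^\top Va=\operatorname{Var}^*\{t_{I_1}/(np_{I_1})\}=O(\varepsilon^2),\qquad P^*t-P_nt=O(\varepsilon).
$$
The estimators are $\hat\theta_k=P_nD_k/P_ne_k$ and $\tilde\theta_k=P_nD_k/P^*e_k$. Hence
$$
P^*t-P_nt=\sum_kP_nD_k\,(\tilde\theta_k^{-1}-\hat\theta_k^{-1})=-a^\top h+\sum_k a_kh_k^2/\tilde\theta_k.
$$
If (4) held, then $a^\top h=O_p(\varepsilon)$. The last display would give $\|h\|^2=O_p(r^{-2})$, so that $\sqrt m\,h=o_p(1)$. This contradicts (5), because $V_{11}=a_1^{-2}\operatorname{Var}^*\{1/(np_{I_1})\}$ has a positive limit.

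## 6. Conclusion

Both subsampling theorems follow from the variance bound (2) and one identity for the score. The tools are classical. The linearization goes back to Cramér (1946), the characteristic function estimate is Lyapunov's, and the finite-net argument is standard (Newey, 1991). Theorem 1(b) is a convexity argument of the kind in Hjort and Pollard (1993). For Theorem 1 our gain is only brevity, whereas for Theorem 2 whole steps disappear.

Three comparisons locate that saving. (i) The closest proof is that of Wang, Zou and Wang (2022, Theorem 1), whose pattern Ruan et al. follow. It assumes a concave criterion, obtains consistency from Theorem 5.9 of van der Vaart (1998), and uses separate lemmas for the Hessian and the score. Wang, Wang and Hu (2026) likewise prove consistency first. Here the Hessian limit, which the expansion needs anyway, also locates the estimator. (ii) Foutz (1977) and Kuchibhotla (2018) use control of the Hessian, with an inverse function or fixed point theorem, to produce a local root. Under Assumption 6, one inner product controls the global maximizer. (iii) Wang and Xi (2026) use a uniform law for a weighted Hessian under Poisson subsampling with convex losses. Theorem 2 needs definiteness only of the expected Hessian.

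The condition $V^{-1}=O_p(1)$ cannot be deleted from Theorem 2, but we do not claim that it is the weakest possible.

## Appendix

### A.1 Justification for Assumptions in Section 3

This subsection is not used in the proofs.

**Assumptions 1 and 3.** Ruan et al. require $M$ to be negative definite "in probability" as $n\to\infty$. We take this to include $M^{-1}=O_p(1)$, and we take the bound in Assumption 3 to be uniform along the segment. Their proof uses both properties.

**Assumption 6.** The parameter in their definiteness condition is unquantified, and we read the condition as holding on $\Theta$. For convex $\Theta$, Theorem 2 also holds if definiteness is required only at a point $\theta_0$ that uniquely maximizes $El(x,\theta)$. Indeed, (8) below does not use definiteness, and (2) gives $\dot L(\theta_0)\to E\dot l(x,\theta_0)$ in probability. By Taylor's formula, $L(\theta)-L(\theta_0)$ then converges uniformly to the continuous function $E\{l(x,\theta)-l(x,\theta_0)\}$. The same holds with $P_nl$ in place of $L$. Both estimators therefore tend to $\theta_0$. By (8), the matrices $B$ and $M$ of Lemma 1 both tend to $H(\theta_0)$, so that lemma applies.

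**Nondegeneracy for General Subsampling.** Suppose that $\hat\theta\to\theta_0$ in probability and that $E\dot l\dot l^\top$ is positive definite at $\theta_0$. Put $v=\dot l/(1+\|\dot l\|)$. Since $E^*Y_1=0$, every unit vector $e$ satisfies
$$
(e^\top\Lambda e)^{1/2}\ge E^*|e^\top Y_1|=P_n|e^\top\dot l(\hat\theta)|\ge e^\top\{P_n(vv^\top)(\hat\theta)\}\,e.
$$
The function $v$ is bounded and continuous in $\theta$. By the law of large numbers and bounded convergence, the matrix in braces tends to $E(vv^\top)(\theta_0)$, which is positive definite. Also $M=O_p(1)$, by Assumption 1 and Jensen's inequality. Hence $V^{-1}=M\Lambda^{-1}M=O_p(1)$.

### A.2 Proofs

We use two consequences of Markov's inequality for $X\ge0$. If $E^*X$ is $O_p(1)$ or $o_p(1)$, then so is $X$. If $X$ is uniformly bounded and $o_p(1)$, then $E^*X=o_p(1)$.

#### A.2.1 The Common Step

Since $\hat\theta$ is interior, $P_n\dot l(\hat\theta)=0$. Subtracting this from $P^*\dot l(\hat\theta)$ cancels the retained units:
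$$
S:=\dot L(\hat\theta)=\frac1m\sum_{j=1}^m(Y_j-E^*Y_j),\qquad mE^*\|S\|^2\le E^*\|Y_1\|^2.\tag{6}
$$
The fundamental theorem of calculus gives
$$
\dot L(\tilde\theta)=S+Bh,\qquad B=\int_0^1\ddot L(\hat\theta+sh)\,ds.\tag{7}
$$

**Lemma 1.** *Let $m\to\infty$ in probability, $M^{-1}=O_p(1)$, and $E^*\|Y_1\|^{2+\delta}=O_p(1)$ for some $\delta>0$. If $h=o_p(1)$ and $B-M=o_p(1)$, then (5) holds. If also $V^{-1}=O_p(1)$, then $\sqrt m\,V^{-1/2}h\xrightarrow{d}N(0,I)$ conditionally in probability.*

*Proof.* Because $h=o_p(1)$, the maximizer $\tilde\theta$ is interior, so $S+Bh=0$. We have $B=M\{I+o_p(1)\}$, and $\sqrt m\,S=O_p(1)$ by (6). Therefore
$$
\sqrt m\,h=-\sqrt m\,M^{-1}S+R,\qquad R=o_p(1).
$$
Dropping $R$ changes the characteristic function in (5) by at most $E^*\min(2,T\|R\|)=o_p(1)$.

We may assume $\delta\le1$. The variable $\eta=-u^\top M^{-1}(Y_1-E^*Y_1)$ has conditional mean zero and variance $\sigma^2=u^\top Vu$. For real $y$ and $z\ge0$,
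$$
|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le|y|^{2+\delta},\qquad |e^{-z}-1+z|\le z^{1+\delta/2}.
$$
So $E^*e^{\mathrm i\eta/\sqrt m}$ and $e^{-\sigma^2/(2m)}$ each lie within $m^{-1-\delta/2}E^*|\eta|^{2+\delta}$ of $1-\sigma^2/(2m)$. Since $|a^m-b^m|\le m|a-b|$ on the unit disc,
$$
\Big|\big(E^*e^{\mathrm i\eta/\sqrt m}\big)^m-e^{-\sigma^2/2}\Big|\le2m^{-\delta/2}E^*|\eta|^{2+\delta}=o_p(1),
$$
uniformly for $\|u\|\le T$. This proves (5).

If $V^{-1}=O_p(1)$, we may replace $u$ by $V^{-1/2}u$ in (5). The conditional characteristic function of $\sqrt m\,V^{-1/2}h$ then tends to $e^{-\|u\|^2/2}$ locally uniformly, in probability. Lévy's continuity theorem, applied along almost surely convergent subsequences, gives the last claim. ∎

#### A.2.2 Proof of Theorem 1

(a) By (2) and Assumption 1, $\ddot L(\hat\theta)-M=o_p(1)$. By Assumption 3, $B-\ddot L(\hat\theta)=O_p(\|h\|)=o_p(1)$. Lemma 1 applies with $m=r$. Conversely, $V=O_p(1)$, so (4) gives $h=O_p(r^{-1/2})$.

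(b) Put $\rho=r^{-1/4}$. On the event $\|h\|>\rho$, let $e=h/\|h\|$. A concave function is nondecreasing along a segment that ends at its maximizer. Hence, by (6) and Assumption 3,
$$
0\le\rho^{-1}e^\top\dot L(\hat\theta+\rho e)=\rho^{-1}e^\top S+e^\top\ddot L(\hat\theta)e+O_p(\rho)=e^\top Me+o_p(1).
$$
Since $e^\top Me\le-1/\|M^{-1}\|$, the probability of this event tends to zero. ∎

#### A.2.3 Proof of Theorem 2

We first show that, for both $Q=P_n$ and $Q=P^*$,
$$
\sup_{\theta\in\Theta}\|Q\ddot l(\theta)-H(\theta)\|=o_p(1).\tag{8}
$$
At a fixed $\theta$, convergence follows from the law of large numbers and (2), whose variance bound is at most $KP_n\|\ddot l(\theta)\|^2/m=o_p(1)$. By the Lipschitz condition, the supremum exceeds the maximum over a finite $\varepsilon$-net of $\Theta$ by at most $d\varepsilon(Q\psi+E\psi)$. This bound has mean $2d\varepsilon E\psi$, so letting $\varepsilon\downarrow0$ proves (8).

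Next, $E^*\|Y_1\|^4\le K^3P_n\|\dot l(\hat\theta)\|^4=O_p(1)$, and so $S=O_p(m^{-1/2})$ by (6).

By continuity and compactness, $H\preceq-2\lambda I$ on $\Theta$ for some $\lambda>0$. Then (8) gives $B\preceq-\lambda I$ and $M\preceq-\lambda I$ with probability tending to one. Since $\tilde\theta$ maximizes $L$ on $[\hat\theta,\tilde\theta]$, identity (7) yields
$$
0\le h^\top\dot L(\tilde\theta)=h^\top S+h^\top Bh\le\|h\|\,\|S\|-\lambda\|h\|^2.
$$
Thus $\|h\|\le\|S\|/\lambda=O_p(m^{-1/2})$. By (8) and the Lipschitz continuity of $H$, both $B$ and $M$ equal $H(\hat\theta)+o_p(1)$. Lemma 1 now applies. For Censoring Subsampling, $n_0/r\to0$ means $m/r\to1$, which gives (4). ∎

#### A.2.4 Proof of Proposition 1

Theorem 2, applied to the uniform pilot, gives $\bar\theta-\hat\theta=o_p(1)$. Applied to $p=q(\bar\theta)$, for which $K\le1/\xi$, it gives (5). Let $\Lambda_q$ be the matrix $\Lambda$ for $q=q(\hat\theta)$. It suffices to show that $\Lambda-\Lambda_q=o_p(1)$, since (5) then holds with $V_q$ and can be standardized as in Lemma 1.

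Put $A=n^{-1}\sum_{i\in J}\|\dot l_i(\hat\theta)\|$. We have $\operatorname{tr}\Lambda_q\le A^2/(1-\xi)$ and $\Lambda_q^{-1}=M^{-1}V_q^{-1}M^{-1}=O_p(1)$, so $1/A=O_p(1)$. Assumptions 5 and 6 make $\sup_\Theta\|\ddot l\|$ integrable. Hence
$$
\Delta:=\sum_{i\in J}|p_i-q_i|\le\frac2A\,P_n\|\dot l(\bar\theta)-\dot l(\hat\theta)\|\le\frac2A\,\|\bar\theta-\hat\theta\|\,P_n\sup_\Theta\|\ddot l\|=o_p(1).
$$
The numbers $b_i=|(np_i)^{-1}-(nq_i)^{-1}|$ are bounded by both $1/\xi$ and $n|p_i-q_i|/\xi^2$. Therefore $n^{-1}\sum_{i\in J}b_i^2\le\Delta/\xi^3$. Since $E^*Y_1$ does not depend on the probabilities, the Cauchy–Schwarz inequality gives
$$
\|\Lambda-\Lambda_q\|\le\frac1n\sum_{i\in J}b_i\|\dot l_i(\hat\theta)\|^2\le\big\{\xi^{-3}\Delta\,P_n\|\dot l(\hat\theta)\|^4\big\}^{1/2}=o_p(1).\qquad∎
$$
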